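# AN EXPONENTIAL LOWER BOUND FOR DESCENT METHODS BASED ON THE MINTY GAP FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mastroeni's descent methods for the regularized Minty gap function converge for strongly monotone operators with strictly quasi-convex subproblems. We show that they can be exponentially slow. Let $\mu$ be the modulus of monotonicity, $L$ the Lipschitz constant and $\frac{\alpha}{2}\|x-y\|^2$ the regularizing term. For large $L/(\mu+\alpha)$ we construct a quartic operator on a simplex, with strongly convex subproblems, for which $\exp(\Omega(\sqrt{L/(\mu+\alpha)}))$ iterations from a suitable vertex reduce the gap by at most ten per cent, whatever the step sizes. The dimension is proportional to this number of iterations. For operators bounded by $B$, and $\alpha\le\mu$, the best dimension-free bound on the error after $k$ steps has order exactly $B/(\mu\log k)$. Finally, a planar example shows that under strict monotonicity alone every step-size rule may fail.

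**Key words:** Minty variational inequality, gap function, descent methods, lower complexity bounds.

## 1 INTRODUCTION

Two families of descent methods are available for the variational inequality

$$\text{find } x^*\in K \text{ s.t. } \langle F(x^*),y-x^*\rangle\ge 0,\quad \forall y\in K, \tag{VI}$$

where $K\subset\mathbb{R}^n$ is compact and convex and $F$ is continuous and monotone. The first, due to Fukushima (1992), minimizes

$$g(x):=\max_{y\in K}\,[\langle F(x),x-y\rangle-H(x,y)].$$

The second, due to Mastroeni (1999, 2005), starts from the equivalent formulation of Minty and minimizes

$$h(x):=-\min_{y\in K}\phi(x,y),\qquad \phi(x,y):=\langle F(y),y-x\rangle+H(x,y).$$

Here $H(x,y)=\psi(x-y)$, with $\psi\ge0$ continuously differentiable and $\psi(0)=0$. Let $y(x)$ minimize $\phi(x,\cdot)$ on $K$. Algorithms 1 and 2 of Mastroeni (2005) are the iteration

$$x_{k+1}=x_k+t_k\,(y(x_k)-x_k), \tag{1.1}$$

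with an exact and an Armijo line search, respectively. Both converge if $F$ is continuously differentiable and strongly monotone, every $\phi(x,\cdot)$ is strictly quasi-convex, and the Armijo parameter is small enough. No rate is given there, and the paper ends by asking how the two classes of gap functions are related.

We show that the two methods are exponentially far apart. Take $H(x,y)=\frac\mu2\|x-y\|^2$. Fukushima's method halves its gap in $O(L^2/\mu^2)$ iterations, and so does (1.1) with exact line search when $F$ is affine. For a polynomial operator of degree four, in high dimension, (1.1) may need $\exp(\Omega(\sqrt{L/\mu}))$ iterations, although all the convergence hypotheses hold. The construction adapts to every $\psi$ of class $C^2$. It also applies to methods that recombine all the points $y(x_j)$ found so far.

Later work on Minty gap functions includes equivalence results, stationarity properties and error bounds; see Bigi et al (2017) and the survey by Pappalardo et al (2016). We know of no earlier superpolynomial lower bound for (1.1) under strong monotonicity. The problem itself is easy, since $O((L/\mu)\log(1/\epsilon))$ projection steps solve it (Nesterov et al (2011)). The hardness results of Anagnostides et al (2025) for Minty's problem concern nonmonotone operators.

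The closest lower bounds come from zero-sum games. If $F$ is linear and skew-symmetric and $H=0$, then $y(x)$ is a best response, and (1.1) with $t_k=1/(k+1)$ is fictitious play (Robinson (1951)). Slow instances were given by Daskalakis et al (2014), Wang (2025) and Abernethy et al (2026). Zhang et al (2024) use the "bigger number" game to make best responses advance by one strategy at a time, and we borrow this mechanism. None of these operators is strongly monotone. For the Frank–Wolfe iteration, whose subproblems are linear, see Hough (2026), Harks (2026), and the logarithmic estimates discussed in arXiv:2612.49211.

Adding a multiple of the identity to a game cannot give our result, because the operator remains affine. The new ingredient is a nonlinear operator that is uniformly strongly monotone, while its subproblems are convex and almost flat on large faces of $K$.

Section 2 contains the construction and Section 3 the lower bound. In Section 4 we prove a matching upper bound for bounded operators and examine the strictly monotone case. Two auxiliary results are placed in the Appendix.

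We call $F$ *$\mu$-strongly monotone* on $K$ if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y\in K$. A sequence $\{x_k\}\subset K$ is called a *hull sequence* if

$$x_{k+1}\in \operatorname{aff}\{x_0,y(x_0),\dots,y(x_k)\},\quad \forall k\ge0.$$

Every feasible sequence of the form (1.1) is a hull sequence, however the $t_k$ are computed.

## 2 A STRONGLY MONOTONE OPERATOR WITH CONVEX SUBPROBLEMS

Fix an integer $s\ge3$ and put $N:=2^s$. Let $\mathcal D$ be the family of dyadic intervals $\{(p-1)2^l+1,\dots,p2^l\}\subset\{1,\dots,N\}$ with $0\le l\le s-1$. For $z\in\mathbb R^N$ write $z(I):=\sum_{i\in I}z_i$, and define the inner product

$$\langle z,w\rangle:=\frac1s\sum_{I\in\mathcal D}z(I)\,w(I).$$

All norms in this section refer to this inner product, while $z\cdot w$ denotes $\sum_i z_iw_i$. Let

$$K_k:=\operatorname{conv}\{e_1,\dots,e_k\},\qquad K:=K_N,\qquad E:=\{\delta:\textstyle\sum_i\delta_i=0\}.$$

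An affine isometry identifies $\operatorname{aff}K$ with the Euclidean space $\mathbb R^{N-1}$, and its linear part does the same for $E$. We have $\|e_i\|=1$, and $0\le\langle z,w\rangle\le1$ for $z,w\in K$. The face $K_{N/2}$ is orthogonal to $e_N$. Hence $K$ has diameter $\sqrt2$ and

$$\|x-e_N\|\ge1,\quad\forall x\in K_{N/2}. \tag{2.1}$$

Put $\varepsilon_j:=2^{j-N-1}$ for $0\le j\le N$, and $\varepsilon:=(\varepsilon_1,\dots,\varepsilon_N)$. In this section we assume that

$$H(x,y)=\tfrac12\langle M(x-y),x-y\rangle+\omega(x-y), \tag{2.2}$$

where:

1. $M$ is symmetric and positive semidefinite on $E$, with $\|M\|\le1/16$;
2. $\omega$ is of class $C^2$, and $|\omega|$, $\|\nabla\omega\|$, $\|\nabla^2\omega\|$ are at most $\varepsilon_0/16$ on $K-K$.

The general case will follow by scaling. With $\Pi$ the orthogonal projection onto $E$, define the symmetric bilinear forms

$$m(z,w):=\langle M\Pi z,\Pi w\rangle,\qquad b(z,w):=\tfrac{1+\varepsilon_0}{8}\langle z,w\rangle+\tfrac12m(z,w).$$

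Note that $|b(z,w)|\le\frac14\|z\|\|w\|$. Let $\Lambda$ be the lower triangular matrix with

$$\Lambda_{ii}:=1-b(e_i,e_i),\qquad \Lambda_{ij}:=2(1-b(e_i,e_j))\quad (j<i).$$

Its entries are nonnegative, and $z\cdot\Lambda z=1-b(z,z)$ on $\operatorname{aff}K$.

Put $u_0:=0$, $u_i:=z_1+\dots+z_i$, and

$$a_i(z):=u_i^2+u_iu_{i-1}+u_{i-1}^2,\qquad P(z):=1+\tfrac18\|z\|^2,$$

$$A_i(z):=P(z)\,(a_i(z)+\varepsilon_0)+(\Lambda z)_i+\varepsilon\cdot z-\varepsilon_i,\qquad i=1,\dots,N.$$

The operator $F:\operatorname{aff}K\to E$ is defined by

$$\langle F(z),\eta\rangle=-A(z)\cdot\eta-m(z,\eta),\quad\forall\eta\in E. \tag{2.3}$$

It is a polynomial map of degree four.

**Lemma 2.1** *For $z\in\operatorname{aff}K$,*

$$z\cdot A(z)=2+\varepsilon_0-\tfrac12m(z,z). \tag{2.4}$$

*For $z\in K$, $\delta\in E$ and every $i$,*

$$D^2A_i(z)[\delta,\delta]\ge\tfrac18(a_i(z)+\varepsilon_0)\|\delta\|^2. \tag{2.5}$$

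**Proof:** Since $z_ia_i(z)=u_i^3-u_{i-1}^3$, we have $z\cdot a(z)=1$. Therefore $z\cdot A(z)=(1+\varepsilon_0)P(z)+1-b(z,z)$, which is (2.4).

Each $a_i$ is a positive semidefinite quadratic form, so $|Da_i(z)\delta|\le2\sqrt{a_i(z)a_i(\delta)}$. Put $X:=\sqrt{a_i(\delta)}$ and $Y:=\sqrt{a_i(z)}\,\|\delta\|$. Since $\|z\|\le1$,

$$\begin{aligned}D^2(Pa_i)(z)[\delta,\delta]&=2P(z)a_i(\delta)+\tfrac12\langle z,\delta\rangle Da_i(z)\delta+\tfrac14a_i(z)\|\delta\|^2\\&\ge 2X^2-XY+\tfrac14Y^2=2(X-\tfrac14Y)^2+\tfrac18Y^2.\end{aligned}$$

The term $\varepsilon_0P$ contributes $\frac14\varepsilon_0\|\delta\|^2$, and the other terms of $A_i$ are affine. □

Substituting (2.2), (2.3) and (2.4) in the definition of $\phi$, we obtain for $x,z\in K$

$$\phi(x,z)=\Phi_x(z)+\omega(x-z)-c(x), \tag{2.6}$$

where $c(x):=2+\varepsilon_0+\varepsilon\cdot x-\frac12m(x,x)$ and

$$\Phi_x(z):=x\cdot A(z)+\varepsilon\cdot x=P(z)\,(x\cdot a(z)+\varepsilon_0)+x\cdot\Lambda z+\varepsilon\cdot z. \tag{2.7}$$

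The next proof shows the point of the construction. The curvature of the subproblem is bounded below through $x\cdot a(z)$, which may vanish. The monotonicity of $F$ is bounded below through $z\cdot a(z)$, which always equals one.

**Proposition 2.1** *For every $x\in K$ the function $\phi(x,\cdot)$ is strongly convex on $K$. The operator $F$ is strongly monotone on $K$ with modulus $\frac1{16}-\frac12\|M\|$, and the solution of VI is $e_N$.*

**Proof:** By (2.5) and (2.6), the second derivative of $\phi(x,\cdot)$ along $\delta\in E$ is at least $(\varepsilon_0/8-\varepsilon_0/16)\|\delta\|^2$.

Differentiating (2.4) twice along $\delta$ gives

$$2\,\delta\cdot DA(z)\delta+z\cdot D^2A(z)[\delta,\delta]=-m(\delta,\delta).$$

Hence, by (2.3), (2.5) and $z\cdot a(z)=1$,

$$\langle\nabla F(z)\delta,\delta\rangle=\tfrac12\,z\cdot D^2A(z)[\delta,\delta]-\tfrac12m(\delta,\delta)\ge\left(\tfrac1{16}-\tfrac12\|M\|\right)\|\delta\|^2 .$$

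Finally, (2.4) gives $A_N(e_N)\ge2-\frac1{32}$, while $A_i(e_N)=\frac98\varepsilon_0+\varepsilon_N-\varepsilon_i\le\frac12$ for $i<N$. Thus

$$\langle F(e_N),e_i-e_N\rangle=A_N(e_N)-A_i(e_N)-m(e_N,e_i-e_N)>0,\quad\forall i<N,$$

and $e_N$ solves VI. It is the only solution, by strong monotonicity. □

**Proposition 2.2** *For every $z\in K$ we have $\|F(z)\|\le10s$ and $\|\nabla F(z)\|\le20s^2$.*

**Proof:** We use the notation and the estimates of Lemma 6.1 (see the Appendix). Since $\eta\cdot\Lambda\delta=\sigma^\triangle(\eta,\delta)-b^\triangle(\eta,\delta)$, we have

$$|\eta\cdot\Lambda\delta|\le5s\|\eta\|\|\delta\|,\quad\forall\eta,\delta\in\mathbb R^N.$$

Now let $\eta,\delta\in E$ be unit vectors. The entries of $a(z)$ are nondecreasing and lie in $[0,3]$. So $a(z)$ is a nonnegative combination of indicators of final segments, with total weight at most 3, and $|a(z)\cdot\eta|\le3s$. Likewise $|\varepsilon\cdot\eta|\le s/2$. The terms of $A_i$ that do not depend on $i$ disappear from (2.3). Therefore

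$$|\langle F(z),\eta\rangle|\le\tfrac98\cdot3s+5s+\tfrac s2+\tfrac1{16}\le10s.$$

Put $w_i:=\delta_1+\dots+\delta_i$ and $J:=\{k+1,\dots,N\}$. Direct differentiation gives

$$\eta\cdot Da(e_k)\delta=\eta_k(2w_k+w_{k-1})+3\sigma^\triangle(\eta^J,\delta).$$

Since $|\eta_k|\le\sqrt s$, the right-hand side is at most $3s^{3/2}+9\sqrt2\,s^2\le16s^2$ in absolute value. As $Da(z)$ is linear in $z$, the same bound holds at every $z\in K$. Consequently,

$$|\langle\nabla F(z)\delta,\eta\rangle|\le\tfrac98\cdot16s^2+\tfrac14\cdot3s+5s+\tfrac1{16}\le20s^2,$$

where the last inequality uses $s\ge3$. □

**Proposition 2.3** *If $1\le k<N$ and $x\in K_k$, then $y(x)\in K_{k+1}$. Moreover, $h\ge1.9$ on $K_{N/2}$, and $h(e_1)\le2.01$.*

**Proof:** Let $x\in K_k$. The functions $x\cdot a(z)$ and $x\cdot\Lambda z$ depend only on $z_1,\dots,z_k$, and vanish at $e_{k+1}$. Hence

$$\Phi_x(e_{k+1})=\tfrac98\varepsilon_0+\varepsilon_{k+1}. \tag{2.8}$$

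Put $y:=y(x)$. The three terms on the right of (2.7) are nonnegative and $P\ge1$. Comparing $y$ with $e_{k+1}$ in (2.6), we get

$$x\cdot a(y)+\varepsilon_0\le\Phi_x(y)\le\Phi_x(e_{k+1})+\tfrac18\varepsilon_0\le2\varepsilon_{k+1}.$$

Suppose that $y_j>0$ for some $j\ge k+2$. Then $\delta:=e_{k+1}-e_j$ is a feasible direction at $y$, and it leaves the first $k$ coordinates unchanged. The derivative of $\phi(x,\cdot)$ at $y$ along $\delta$ is at most

$$\tfrac14\langle y,\delta\rangle(x\cdot a(y)+\varepsilon_0)+\varepsilon_{k+1}-\varepsilon_j+\tfrac18\varepsilon_0\le\tfrac12\varepsilon_{k+1}-\varepsilon_{k+1}+\tfrac18\varepsilon_0<0.$$

This contradicts the optimality of $y$, so $y\in K_{k+1}$.

For $x\in K_{N/2}$, use (2.8) with $k=N/2$. Since $\varepsilon\cdot x\ge2\varepsilon_0$ and $\varepsilon_{N/2+1}\le\frac1{16}$,

$$h(x)\ge c(x)-\tfrac{19}{16}\varepsilon_0-\tfrac1{16}\ge2-\tfrac1{32}-\tfrac1{16}>1.9.$$

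Finally, $h(e_1)\le c(e_1)+\varepsilon_0/16\le2+4\varepsilon_0<2.01$. □

## 3 A LOWER BOUND FOR EXACT AND INEXACT DESCENT METHODS

We now remove the normalization (2.2) and state the main result.

**Theorem 3.1** *Let $s\ge3$ be an integer, $n=2^s-1$ and $\mu>0$. Let $H(x,y)=\psi(x-y)$, where $\psi:\mathbb R^n\to\mathbb R$ is nonnegative, of class $C^2$, and $\psi(0)=0$. Put $\nu:=\mu+\|\nabla^2\psi(0)\|$.*

*For every sufficiently small $\rho>0$ (for every $\rho>0$, if $\psi$ is quadratic) there exist a simplex $K\subset\mathbb R^n$ of diameter $\sqrt2\rho$, a vertex $x_0$ of $K$ and a polynomial operator $F$ of degree four such that:*

*i) on $K$, the operator $F$ is $\mu$-strongly monotone, is Lipschitz with constant $320\nu s^2$, and satisfies $\|F\|\le160\nu\rho s$;*

*ii) $\phi(x,\cdot)$ is strongly convex on $K$, for every $x\in K$;*

*iii) $h(x_0)\ge30\nu\rho^2$, and every hull sequence starting at $x_0$ satisfies*

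$$h(x_k)\ge0.9\,h(x_0),\qquad\|x_k-x^*\|\ge\rho,\qquad\forall k<2^{s-1}.$$

**Proof:** Put $\lambda:=16\nu$ and $\tilde\psi(v):=\psi(\rho v)/(\lambda\rho^2)$. The origin minimizes $\psi$, so $\nabla\psi(0)=0$ and $M:=\nabla^2\psi(0)/\lambda$ is positive semidefinite. Also $\|M\|+\mu/\lambda=1/16$.

As $\rho\to0$, the function $\omega(v):=\tilde\psi(v)-\frac12\langle Mv,v\rangle$ and its first two derivatives tend to zero uniformly on bounded sets. If $\psi$ is quadratic, then $\omega=0$. Thus $\tilde\psi$ satisfies (2.2) for the stated values of $\rho$.

Let $\tilde K\subset\mathbb R^n$, $\tilde F$ and $\tilde\phi$ be the corresponding objects of Section 2. Define

$$K:=\rho\tilde K,\qquad F(y):=\lambda\rho\,\tilde F(y/\rho),\qquad x_0:=\rho e_1.$$

Then $\phi(\rho x,\rho y)=\lambda\rho^2\tilde\phi(x,y)$. Statements i) and ii) follow from Propositions 2.1 and 2.2, and $x^*=\rho e_N$.

Each $\tilde K_k$ is the intersection of $\tilde K$ with an affine subspace. By Proposition 2.3 and induction, every hull sequence therefore satisfies $x_k\in\rho\tilde K_{k+1}$ for $k<N$. For $k<N/2$ this gives $x_k\in\rho\tilde K_{N/2}$. Statement iii) now follows from (2.1) and the bounds on $h$ in Proposition 2.3. □

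These instances fulfil the hypotheses 1–4 of Mastroeni (2005), as well as the monotonicity assumptions of both convergence theorems proved there.

**Corollary 3.1** *Let $H(x,y)=\frac\alpha2\|x-y\|^2$ with $\alpha\ge0$, let $\mu>0$, and let $L\ge2880(\mu+\alpha)$. In a suitable dimension there is a $\mu$-strongly monotone, $L$-Lipschitz problem with strongly convex subproblems, and a starting point, from which every hull sequence needs at least*

$$\tfrac14\,2^{\sqrt{L/(320(\mu+\alpha))}}$$

*iterations to bring $h$ below $0.9\,h(x_0)$.*

**Proof:** Apply Theorem 3.1 with $s=\lfloor\sqrt{L/(320(\mu+\alpha))}\rfloor$. □

**Remark 3.1** For large $L/\mu$, a dimension-free iteration bound that is polynomial in $L/\mu$ is therefore possible only if $\alpha$ is at least of order $L/\log^2(L/\mu)$. Convexity of the subproblems cannot replace this requirement. In our instances the modulus in ii) is positive but tends to zero with the dimension.

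We next verify that neither Fukushima's method nor the affine case behaves in this way. The estimate is of a standard kind, and we prove it to make the comparison self-contained.

**Proposition 3.1** *Let $H(x,y)=\frac\mu2\|x-y\|^2$, $0<\mu\le L$, $t:=\mu^2/L^2$ and $x\in K$.*

*i) If $F$ is $\mu$-strongly monotone and $L$-Lipschitz on $K$, and $x+d$ is the maximizer defining $g(x)$, then $g(x+td)\le(1-t)g(x)$.*

*ii) If $F$ is affine and has these two properties on $\mathbb R^n$, then $h(x+t(y(x)-x))\le(1-t/2)h(x)$.*

**Proof:** For a symmetric positive definite $Q$ write $\|v\|_Q^2:=\langle Qv,v\rangle$. Let $g_Q$ be Fukushima's function with regularizing term $\frac12\|x-y\|_Q^2$, and let $x+d$ be its maximizer at $x$. Optimality gives

$$\langle F(x)+Qd,\,y-x-d\rangle\ge0,\quad\forall y\in K. \tag{3.1}$$

Taking $y=x$ shows that $g_Q(x)\ge\frac12\|d\|_Q^2$. Put $\Delta:=F(x+td)-F(x)$ and, for $y\in K$, put $w:=y-x-td$. By (3.1),

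$$-\langle F(x)+\Delta,w\rangle-\tfrac12\|w\|_Q^2\le(1-t)\left(g_Q(x)-\tfrac12\|d\|_Q^2\right)+\langle Qd-\Delta,w\rangle-\tfrac12\|w\|_Q^2.$$

Maximizing over $w$ yields

$$g_Q(x+td)\le(1-t)g_Q(x)+\left[\tfrac t2\|d\|_Q^2-\langle\Delta,d\rangle+\tfrac12\|\Delta\|_{Q^{-1}}^2\right].$$

For $Q=\mu\,\mathrm{Id}$ the bracket is at most $\left(\frac{t\mu}2-t\mu+\frac{t^2L^2}{2\mu}\right)\|d\|^2=0$. This proves i).

If $F$ is affine with linear part $C$, then $h=g_Q$ and $y(x)=x+d$ for $Q=\mu\,\mathrm{Id}+C+C^{T}\succeq3\mu\,\mathrm{Id}$. The bracket is then at most $(\frac12+\frac16)t\mu\|d\|^2\le\frac49\,t\,h(x)$. This proves ii). □

Consider the instances of Theorem 3.1 with $H(x,y)=\frac\mu2\|x-y\|^2$. Monotonicity gives $h\le g$, and the bounds in the theorem give $g(x_0)\le8s\,h(x_0)$. So Fukushima's method with exact line search halves *the Minty gap itself* in $O(s^4\log s)$ iterations. Every method of the form (1.1) needs at least $2^{s-1}$.

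## 4 SHARPNESS, AND THE STRICTLY MONOTONE CASE

For bounded operators the lower bound is attained, up to a constant factor, by the step sizes of fictitious play. Neither differentiability nor quasi-convexity is needed. Put $\ell_k:=1+\frac12+\dots+\frac1k$.

**Theorem 4.1** *Let $F$ be continuous and $\mu$-strongly monotone on the compact convex set $K$, with $\|F\|\le B$ on $K$. Let $H(x,y)=\frac\alpha2\|x-y\|^2$ with $0\le\alpha\le\mu$. Given $x_0\in K$, let $y_k$ be any minimizer of $\phi(x_k,\cdot)$ on $K$, and let $x_{k+1}=x_k+(y_k-x_k)/(k+1)$. Then, for every $T\ge1$,*

$$h(x_T)\le\frac{1750\,B^2}{\mu\,\ell_T^2},\qquad\|x_T-x^*\|\le\frac{103\,B}{\mu\,\ell_T}.$$

**Proof:** Write $h_k:=h(x_k)$, $d_k:=y_k-x_k$ and $F_k:=F(y_k)$. For $k\ge1$, the point $x_k$ is the mean of $y_0,\dots,y_{k-1}$.

*Step 1.* Put $r:=-\langle F_k,d_k\rangle$. Comparing $y_k$ with $y_k-\tau d_k$, for $0<\tau<1$, and using strong monotonicity, we get

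$$h_k=r-\tfrac\alpha2\|d_k\|^2\ge(1-\tau)(r+\mu\tau\|d_k\|^2)-\tfrac\alpha2(1-\tau)^2\|d_k\|^2.$$

The first-order terms in $\tau$ give $r\ge(\mu+\alpha)\|d_k\|^2$. Hence $h_k\ge(\mu+\frac\alpha2)\|d_k\|^2$.

Fix $T$ and put

$$v_j:=y_j-x_T,\qquad\bar h:=\frac1T\sum_{k=1}^{T-1}h_k,\qquad V:=\frac{\bar h+h_T}{\mu}.$$

The mean minimizes the sum of squared distances, so induction on $T$ gives $\sum_{j<T}\|v_j\|^2\le\sum_{k=1}^{T-1}\|d_k\|^2$. Since $\alpha\le\mu$ and $v_T=d_T$, it follows that

$$\frac\alpha2\sum_{j<T}\|v_j\|^2\le\frac{T\bar h}3,\qquad\sum_{j\le T}\|v_j\|^2\le TV,\qquad\|v_T\|^2\le V. \tag{4.1}$$

*Step 2.* Let $p_{kj}:=-\phi(y_j,y_k)$ and $U_k:=\sum_{j<k}p_{kj}$, with $U_0=0$. We have the identity

$$\sum_{j<k}\phi(y_j,y)=k\,\phi(x_k,y)+\frac\alpha2\sum_{j<k}\|y_j-x_k\|^2 .$$

It shows that $U_T\ge T(h_T-\bar h/3)$. It also shows that $y_k$ minimizes the left-hand side over $K$, so that $\sum_{j<i}p_{kj}\le U_i$ for all $i,k$. Therefore

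$$\sum_{j=i}^{k-1}p_{kj}\ge U_k-U_i,\qquad 0\le i<k.$$

Taking nonnegative combinations of these inequalities, we obtain

$$\sum_{j<k}\theta_jp_{kj}\ge\sum_{j<k}\theta_j(U_{j+1}-U_j)$$

for all nonnegative nondecreasing weights $\theta_j$.

Apply this with $\theta_j=1/(k-j)$ for each $k=1,\dots,T$. Apply it once more with $k=T$ and the weights $c_j:=\ell_T-\ell_{T-j}$. Each increment $U_{j+1}-U_j$ receives total weight $\ell_T$, so

$$\ell_TU_T\le\sum_{0\le j<k\le T}\frac{p_{kj}}{k-j}+\sum_{j<T}c_jp_{Tj}. \tag{4.2}$$

*Step 3.* By monotonicity, $p_{kj}\le\frac12\langle F_k+F_j,v_j-v_k\rangle$. Hence the first sum in (4.2) is at most

$$\frac12\sum_{j\ne k}\frac{\langle F_k,v_j\rangle}{k-j}-\frac12\sum_{j\ne k}\frac{\langle F_k,v_k\rangle}{k-j}\le\pi B\sqrt{(T+1)TV}.$$

Here we used (4.1) and applied Theorem 6.1 twice: to the sequences $F_k$ and $v_j$, and to the scalar sequences $\langle F_k,v_k\rangle$ and $1$.

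Since $c_j\le\ln(T/(T-j))$, comparison with integrals gives $\sum c_j\le T$ and $\sum c_j^2\le2T$. As $p_{Tj}\le B(\|v_j\|+\|v_T\|)$, the second sum in (4.2) is at most $(\sqrt2+1)BT\sqrt V$. Thus $\ell_TU_T\le7BT\sqrt V$, and

$$h_T\le\frac{\bar h}3+\frac{7B\sqrt V}{\ell_T}\le\frac{\bar h}3+\frac{\bar h+h_T}9+\frac{441B^2}{4\mu\ell_T^2}.$$

With $\gamma:=125B^2/\mu$, this implies

$$h_T\le\tfrac12\bar h+\gamma/\ell_T^2. \tag{4.3}$$

*Step 4.* Inequality (4.3) holds for every $T$. So the sums $S_T:=h_1+\dots+h_T$ satisfy $S_T\le(1+\frac1{2T})S_{T-1}+\gamma/\ell_T^2$. Using $\ell_T\le\ell_k(1+\ln(T/k))$, we obtain

$$S_T\le\gamma\sum_{k=1}^T\frac{\sqrt{T/k}}{\ell_k^2}\le\frac{\gamma T}{\ell_T^2}\int_0^1\frac{(1-\ln t)^2}{\sqrt t}\,dt=\frac{26\gamma T}{\ell_T^2}.$$

By (4.3), $h_T\le14\gamma/\ell_T^2$, which is the first assertion.

Finally, $\langle F(y),y-x^*\rangle\ge\mu\|y-x^*\|^2$ on $K$. Choosing $y=x^*+\frac23(x-x^*)$ in the definition of $h$ gives $h(x)\ge\frac\mu6\|x-x^*\|^2$. The second assertion follows. □

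**Corollary 4.1** *Fix $B,\mu>0$, $0\le\alpha\le\mu$ and $k\ge2$. Consider the problems and starting points of Theorem 4.1, in all dimensions. The smallest worst-case value of $\|x_k-x^*\|$ that a step-size rule in (1.1) can guarantee lies between*

$$\frac{B}{320\,\mu\,(2+\log_2k)}\qquad\text{and}\qquad\frac{103\,B}{\mu\ln k}.$$

*The same bounds hold if all hull sequences are allowed, and if only quartic operators with strongly convex subproblems are considered.*

**Proof:** The upper bound is Theorem 4.1. For the lower bound apply Theorem 3.1 with $s=\lfloor\log_2k\rfloor+2$ and $\rho=B/(160\nu s)$, and note that $\nu\le2\mu$. □

We turn to strict monotonicity. The convergence theorem for the exact line search in Mastroeni (2005) assumes that $\nabla F$ is positive definite, whereas the abstract and Remark 3.2 of that paper refer to strictly monotone operators. The following example shows that the weaker assumption does not suffice, for any step sizes. We identify $\mathbb R^2$ with $\mathbb C$. The cubic term is the Ginzburg–Landau nonlinearity, taken at the known limiting angle for its monotonicity.

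**Theorem 4.2** *Let $\zeta:=e^{i\pi/3}$ and $F(z):=iz+\zeta|z|^2z$. For $R>0$ put*

$$K:=\{|z|\le R\},\qquad\alpha:=\sqrt3+R^4,\qquad H(x,y):=\tfrac\alpha2|x-y|^2,\qquad r:=\tfrac{\sqrt3}2R^2.$$

*Then $F$ is strictly monotone and $x^*=0$. If $R$ is small enough, every $\phi(x,\cdot)$, $x\in K$, is strongly convex on $K$, and every sequence (1.1) in $K$ with $|x_0|\ge r$ satisfies $|x_k|\ge r$ for all $k$.*

**Proof:** We have $\langle\nabla F(z)v,v\rangle=|z|^2|v|^2+\operatorname{Re}(\zeta z^2\bar v^2)\ge0$. Along a line $z+tv$ this is a polynomial in $t$ with leading coefficient $\frac32|v|^4$, so it has finitely many zeros. Hence $F$ is strictly monotone. Since $F(0)=0$, we have $x^*=0$.

On $K\times K$,

$$\nabla_y\phi=ix+\alpha(y-x)+O(R^3),\qquad\nabla_y^2\phi=\alpha\,\mathrm{Id}+O(R^2).$$

So the subproblems are strongly convex for small $R$, and $y:=y(x)$ lies within $O(R^3)$ of the projection of $(1-i/\sqrt3)x$ onto $K$. It suffices to show that, when $|x|\ge r$, the line through $x$ and $y$ has distance at least $r$ from the origin.

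Suppose first that $|x|\ge R/2$. Then $|y|\ge R/2$, and the angle $\vartheta$ between $x$ and $y$ is $\pi/6+O(R^2)$. The distance is $|x||y|\sin\vartheta/|x-y|\ge R/20>r$.

Suppose now that $r\le|x|<R/2$. Then $y$ is interior to $K$. With $d:=y-x$, its optimality condition reads

$$iy+\zeta|y|^2y+(\alpha-i+2\bar\zeta|y|^2)d+\zeta y^2\bar d=0.$$

In particular $y\ne0$, because $x\neq 0$. Writing $d=qy$ and $\tau=|y|^2$, we obtain

$$i+\zeta\tau+(\alpha-i+2\bar\zeta\tau)q+\zeta\tau\bar q=0.$$

This real-linear system has a unique solution $q$, which is smooth in $(\tau,\alpha)$ near $(0,\sqrt3)$. Since $(\sqrt3-i)\bar\zeta=-2i$ and $\zeta^2=-\bar\zeta$, the solution at $\tau=\alpha-\sqrt3=R^4$ is $q=\bar\zeta/2$.

Now $|x|^2=\tau|1-q|^2$, and the squared distance of the line from the origin is $\tau(\operatorname{Im}q)^2/|q|^2$. Both functions of $\tau$ equal $r^2$ at $\tau=R^4$. Both have derivative $\frac34+O(R^2)>0$ on $[0,R^2]$. Thus $|x|\ge r$ implies $\tau\ge R^4$, which implies that the distance is at least $r$. □

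## 5 CONCLUDING REMARKS

The convergence theory for Fukushima's gap function extends to the Minty gap function, but its dimension-free polynomial complexity does not. The obstacle is the direction $y(x)-x$: a better line search, or a recombination of earlier directions, does not remove it.

Theorem 3.1 is a worst-case statement. Its dimension grows with the number of iterations, its starting point is prescribed, and it does not restrict methods that also move along $F$ or $\nabla h$. It is sharp for bounded operators when $\alpha\le\mu$. We have not determined whether the exponent $\sqrt{L/(\mu+\alpha)}$ is optimal for Lipschitz operators. Nor do we know whether (1.1) can be equally slow in dimension polynomial in $L/\mu$.

## 6 APPENDIX

Lemma 6.1 collects the properties of the norm of Section 2. Its proof is the classical dyadic argument behind the logarithmic bounds for triangular truncation (see Kwapień et al (1970)).

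Let $\eta^J$ be the vector equal to $\eta$ on $J$ and zero elsewhere. Put $\sigma(\eta,\delta):=(\sum_i\eta_i)(\sum_j\delta_j)$. For a bilinear form $\beta$ on $\mathbb R^N$, define

$$\beta^\triangle(\eta,\delta):=\sum_i\beta(e_i,e_i)\eta_i\delta_i+2\sum_{j<i}\beta(e_i,e_j)\eta_i\delta_j.$$

**Lemma 6.1** *Let $\eta,\delta\in\mathbb R^N$.*

*i) If $J$ is an initial or final segment of $\{1,\dots,N\}$ or of a member of $\mathcal D$, then $|\eta(J)|\le s\|\eta\|$.*

*ii) If $J$ is a final segment of $\{1,\dots,N\}$, then $\|\eta^J\|\le\sqrt2\,s\|\eta\|$.*

*iii) $|\sigma^\triangle(\eta,\delta)|\le3s\|\eta\|\|\delta\|$.*

*iv) If $|\beta(z,w)|\le\|z\|\|w\|$ for all $z,w$, then $|\beta^\triangle(\eta,\delta)|\le5s\|\eta\|\|\delta\|$.*

**Proof:** i) The set $J$ is a disjoint union of at most $s$ members of $\mathcal D$. Apply the Cauchy–Schwarz inequality and $\sum_{I\in\mathcal D}\eta(I)^2=s\|\eta\|^2$.

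ii) At most $s$ members of $\mathcal D$ meet both $J$ and its complement. By i), $\|\eta^J\|^2\le(1+s^2)\|\eta\|^2$.

iii) The family $\mathcal D$ splits into sibling pairs $(J^-,J^+)$, the left and right halves of a dyadic interval. Each pair $j<i$ belongs to exactly one product $J^-\times J^+$. Therefore, for every $\beta$,

$$\beta^\triangle(\eta,\delta)=\sum_i\beta(e_i,e_i)\eta_i\delta_i+2\sum_{(J^-,J^+)}\beta(\eta^{J^+},\delta^{J^-}). \tag{6.1}$$

For $\beta=\sigma$, each of the two sums is at most $s\|\eta\|\|\delta\|$ in absolute value, by the Cauchy–Schwarz inequality.

iv) Two members of $\mathcal D$ are nested or disjoint, and each is contained in at most $s$ members. Hence

$$\sum_{J\in\mathcal D}\|\eta^J\|^2=\frac1s\sum_{I,J\in\mathcal D}\eta(I\cap J)^2\le2\sum_{I\in\mathcal D}\eta(I)^2=2s\|\eta\|^2.$$

The two sums in (6.1) are thus at most $s\|\eta\|\|\delta\|$ and $2s\|\eta\|\|\delta\|$ in absolute value. □

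The last statement is Hilbert's inequality with Schur's constant. The vector form follows from the scalar one by summing over coordinates and applying the Cauchy–Schwarz inequality.

**Theorem 6.1** (Hardy et al (1952)) *For vectors $f_0,\dots,f_T$ and $v_0,\dots,v_T$ in a Euclidean space,*

$$\Big|\sum_{j\ne k}\frac{\langle f_k,v_j\rangle}{k-j}\Big|\le\pi\Big(\sum_k\|f_k\|^2\Big)^{1/2}\Big(\sum_j\|v_j\|^2\Big)^{1/2}.$$

## References

Abernethy J., Lazarsfeld J. and Wibisono A. (2026), Arbitrarily slow polynomial convergence of fictitious play, arXiv:2610.08768.

Anagnostides I., Farina G., Sandholm T. and Zhang B.H. (2025), A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

Bigi G., Passacantando M. (2017), Auxiliary problem principles for equilibria, *Optimization*, Vol. 66.

Daskalakis C., Pan Q. (2014), A counter-example to Karlin's strong conjecture for fictitious play, *Proceedings of FOCS*, pp. 11-20.

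Fukushima M. (1992), Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Mathematical Programming*, Vol. 53, pp. 99-110.

Hardy G.H., Littlewood J.E. and Pólya G. (1952), *Inequalities*, 2nd ed., Cambridge University Press.

Harks T. (2026), Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes, arXiv:2610.17127.

*High-dimensional geometry and smoothed complexity of Frank–Wolfe dynamics*, preprint, arXiv:2612.49211.

Hough M. (2026), Convergence of the Frank–Wolfe algorithm for monotone variational inequalities, arXiv:2603.12104.

Kwapień S., Pełczyński A. (1970), The main triangle projection in matrix spaces and its applications, *Studia Mathematica*, Vol. 34, pp. 43-68.

Mastroeni G. (1999), Minimax and extremum problems associated to a variational inequality, *Rendiconti del Circolo Matematico di Palermo*, Vol. 58, pp. 185-196.

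Mastroeni G. (2005), Gap functions and descent methods for Minty variational inequality, in *"Optimization and Control with Applications"*, L. Qi, K.L. Teo, X.Q. Yang (Eds.).

Nesterov Y., Scrimali L. (2011), Solving strongly monotone variational and quasi-variational inequalities, *Discrete and Continuous Dynamical Systems*, Vol. 31, pp. 1383-1396.

Pappalardo M., Mastroeni G. and Passacantando M. (2016), Merit functions: a bridge between optimization and equilibria, *Annals of Operations Research*, Vol. 240.

Robinson J. (1951), An iterative method of solving a game, *Annals of Mathematics*, Vol. 54, pp. 296-301.

Wang Y. (2025), Tie-breaking agnostic lower bound for fictitious play, arXiv:2507.09902.

Zhang B.H., Sandholm T. (2024), Exponential lower bounds on the double oracle algorithm in zero-sum games, arXiv:2405.06797.
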